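# Overcoming the Noise-Induced Limitations of Distributed Integral Control in Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under noisy frequency measurements, the per-node losses of distributed averaging proportional-integral (DAPI) control can grow without bound in sparse networks. This has suggested that secondary control of large networks must be centralized. We show that it need not be, provided that communication between neighbors is ideal. For the linearized swing dynamics, one additional integrator per node gives a loss bound that is uniform over all networks whose communication Laplacian dominates a fixed multiple of the physical one. When the units have a common noise temperature, for example when they are identical, a size-independent tuning comes within any factor $1+\delta$ of the least losses achievable by any causal controller with the same measurements. We then treat the nonlinear dynamics, and let each node also measure its net power export with noise. At zero nominal flows, a local tuning rule makes the stationary phase law exactly Gibbs, for heterogeneous units and any connected communication graph. On a uniform ring of $n$ nodes with noise of amplitude $\epsilon$, this controller, started from its Gibbs law in a secure region, stays there for a time of order at least $e^{c/\epsilon^2}/n$. DAPI instead drives a line angle beyond $\pi$ in expected time $O(\epsilon^{-8})$ once $n\ge C\epsilon^{-2}$.

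## I. Introduction

Secondary frequency control returns a power network to its nominal frequency and divides the load among the generators. The DAPI controller [4] does both using only communication between neighbors. Flamme, Tegling and Sandberg [1] found, however, that frequency measurement noise destroys its scalability. For fixed gains, the per-node resistive losses grow like $n$ in one-dimensional lattices and like $\log n$ in two-dimensional ones. Under centralized averaging PI (CAPI) control they stay bounded.

Tegling and Sandberg [2] extended this finding to local and global phase errors. They showed that DAPI recovers the centralized scaling only if its gains or its communication range change with the network size, and concluded that large sparse networks may require integral control to be centralized. Related limits for first-order dynamic feedback appear in [3]. Leaky integrators [5] are robust to noise, but give up exact frequency restoration.

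This paper asks whether the limitation belongs to distributed control as such, or only to DAPI. We give three results.

1. In the linear model, adding integral action to the *alignment* of the controller states removes the limitation (Theorem 3.2). The units may be heterogeneous and the two network layers may differ, provided that the communication Laplacian dominates a fixed multiple of the physical one. For units with a common noise temperature, the controller is within a factor $1+\delta$ of the centralized optimum in every quadratic metric of the phase differences at once (Corollary 3.3).
2. If each node also has a noisy measurement of its net power export, a second controller makes the *nonlinear* closed loop exactly solvable. At zero nominal flows, the stationary phase law is explicit and does not depend on the communication graph (Theorem 4.1).
3. In networks that are radial or carry no nominal flows, this controller, started from its Gibbs law, keeps the line angles secure for an exponentially long time (Theorem 4.2). On long uniform rings, DAPI fails in polynomial time (Theorem 4.3).

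Several ingredients are known. Proportional-integral consensus appears in [6]. Second integrators in the form of virtual phase angles, also combined with flow measurements, are used in primal-dual frequency control [7], [8]. The optimal proportional gain and the temperature (3) below are those for feedback cooling of a single particle [9], and closed-form Riccati solutions for passive networks are developed in [10]. The fluctuation-dissipation relation and the boundary-flux estimate of exit probabilities are classical. Our contribution is to obtain size-independent noise performance, in the linear and nonlinear models, together with exact frequency restoration and power sharing.

Section II introduces the models. Section III treats frequency feedback in the linear model, Section IV treats the nonlinear model, and Section V concludes. The main technical estimate is proved in the appendix.

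## II. Problem Setup

### A. Definitions

The physical graph $\mathcal G^P$ and the communication graph $\mathcal G^C$ are undirected and connected, on the same $n\ge2$ nodes. The susceptances $b_{ij}$, conductances $g_{ij}$ and communication gains $c_{ij}$ define the Laplacians $\mathcal L_B$, $\mathcal L_G$ and $\mathcal L_C$. We write $\Pi=I-\mathbf 1\mathbf 1^\top/n$, and use $^+$ for the pseudoinverse and $\preceq$ for the semidefinite order. The angle across a line $e=(i,j)$ is $\theta_e=\theta_i-\theta_j$.

### B. Droop controlled power network

The units obey the swing equations
$$\dot\theta_i=\omega_i,\qquad m_i\dot\omega_i=-d_i\omega_i-p_i(\theta)+P_i+u_i+\sigma_i\xi_i. \tag{1}$$
Here $m_i,d_i>0$ are the entries of the diagonal matrices $M$ and $D$. The injection $P_i$ is an unknown constant, and $\sigma_i\xi_i$ is its fluctuation. The vector of net power exports is
$$p=\nabla U,\qquad U(\theta)=\sum_e b_e(1-\cos\theta_e).$$
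The *linear model* has $U=\frac12\theta^\top\mathcal L_B\theta$ instead. The model of [1] is the linear one with $m_i=\tau/k$ and $d_i=\sigma_i=1/k$.

### C. Noise model

The measurements are
$$\hat\omega_i=\omega_i+\varepsilon_i\eta_i,\qquad \hat p_i=p_i+\varepsilon_i'\eta_i', \tag{2}$$
where $\hat p$ is available only in Section IV. All $\xi_i,\eta_i,\eta_i'$ are independent unit Gaussian white noises, and $\sigma_i,\varepsilon_i,\varepsilon_i'>0$. As in [1], communication is free of noise and delay.

The *noise temperature* $T_i$ of unit $i$ is the positive root of $T^2/\varepsilon_i^2+2d_iT=\sigma_i^2$, that is,
$$T_i=\varepsilon_i\Big(\sqrt{\sigma_i^2+d_i^2\varepsilon_i^2}-d_i\varepsilon_i\Big)<\frac{\sigma_i^2}{2d_i}. \tag{3}$$

### D. Secondary frequency control

*1) DAPI control.* The controller studied in [1] is
$$u=\Omega,\qquad q\dot\Omega=-\hat\omega-\mathcal L_C\Omega . \tag{4}$$

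*2) PI-aligned control.* Let $\bar d_i=d_i+\kappa_i$ and $\bar D=\mathrm{diag}\{\bar d_i\}$. For $q,h>0$, set
$$u_i=\bar d_i\Omega_i-\kappa_i\hat\omega_i,\qquad q\bar D\dot\Omega=-\bar D\hat\omega-\mathcal L_C(\Omega+z),\qquad h\dot z=\Omega. \tag{5}$$

*3) Tie-line control.* For $q_i>0$, set
$$\begin{aligned}
\mathrm{ACE}_i&=\beta_i\hat\omega_i+\hat p_i+(\mathcal L_Cz)_i, & q_i\dot\Omega_i&=-\mathrm{ACE}_i,\\
u_i&=\rho_i\Omega_i-\kappa_i\hat\omega_i-(m_i/q_i)\,\mathrm{ACE}_i,\quad & \dot z_i&=\Omega_i .
\end{aligned} \tag{6}$$
This is PI control of an area control error, whose export schedule $-\mathcal L_Cz$ is updated by communication.

Controllers (5) and (6) use $z$ only through differences across communication links. These differences can be stored in place of $z$, so a common drift of the $z_i$ is immaterial. Stability is understood modulo common shifts of $\theta$ and of $z$.

### E. Performance metric

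In the linear model with $P=0$, we consider
$$J_Q=\liminf_{t\to\infty}\mathbb E\{\theta^\top Q\theta\},\qquad Q\succeq0,\quad Q\mathbf 1=0 .$$
For a stable linear loop, $J_Q=\mathrm{tr}(Q\Sigma)$, where $\Sigma$ is the stationary covariance of $\Pi\theta$. The choice $Q=\mathcal L_G$ gives the resistive losses of [1], [11]. The choice $Q=\Pi$ gives the global error of [2].

The uncontrolled system, with state $(\Pi\theta,\omega)\in\mathbf 1^\perp\times\mathbb R^n$, has a Hurwitz state matrix $A$. Direct multiplication gives
$$AS+SA^\top=-\mathrm{diag}(0,\,2M^{-1}DM^{-1}),\qquad S=\mathrm{diag}(\mathcal L_B^+,M^{-1}). \tag{7}$$
For identical units, droop control and CAPI therefore both give $\Sigma=\frac{\sigma^2}{2d}\mathcal L_B^+$.

## III. Optimal Performance Under Frequency Measurement Noise

### A. The centralized benchmark

Fix a deterministic initial state. By linearity, the state is the sum of the uncontrolled trajectory and the response to $u$. We call a controller *admissible* if this response is adapted to the measurements $\hat\omega$ of the uncontrolled trajectory, possibly together with independent randomness. This is the usual condition of causality and well-posedness. It allows centralized, nonlinear and time-varying controllers, and does not require frequency restoration.

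**Proposition 3.1 (Lower bound).** *In the linear model, every admissible controller has $J_Q\ge(\min_iT_i)\,\mathrm{tr}(Q\mathcal L_B^+)$.*

*Proof.* The Kalman estimation error of the uncontrolled trajectory is independent of its measurements. The second moment of the controlled state therefore dominates the error covariance. This covariance converges to the solution $X$ of
$$\mathcal R(X):=AX+XA^\top+BB^\top-XEX=0$$
for which $A_X=A-XE$ is Hurwitz. Here $BB^\top$ and $E$ vanish outside the $\omega$ block, where they equal $\mathrm{diag}\{\sigma_i^2/m_i^2\}$ and $\mathrm{diag}\{\varepsilon_i^{-2}\}$.

Let $T=\min_iT_i$. By (7), $\mathcal R(TS)$ also vanishes outside the $\omega$ block. There it is diagonal, with entries $(\sigma_i^2-2d_iT-T^2/\varepsilon_i^2)/m_i^2\ge0$. For $Y=TS-X$ we obtain
$$A_XY+YA_X^\top=\mathcal R(TS)+YEY\succeq0 .$$
Hence $Y\preceq0$, that is, $X\succeq TS$. ∎

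### B. The role of integral alignment

We state the result under either of two assumptions.

**Assumption 1 (Uniform network).** The units are identical and $\mathcal L_C=\gamma\mathcal L_B$, as in [1]. The gains $q,h,\gamma>0$ are arbitrary.

**Assumption 2 (Heterogeneous network).** The units are arbitrary, $\max_i m_i/\bar d_i\le h\le q$, and $\mathcal L_C\succeq q\mathcal L_B$.

The last condition holds, for example, if $c_{ij}\ge qb_{ij}$ on every line. It requires only upper bounds on the susceptances. It is also met by suitably weighted spectral sparsifiers of $\mathcal G^P$.

**Theorem 3.2 (Scalability of PI-aligned control).** *Consider the linear model with controller (5). Let $T\ge\max_iT_i$, $\kappa_i=T/\varepsilon_i^2$ and $\bar T=\max_i\bar d_i\varepsilon_i^2$. For all $q,h>0$ the loop is exponentially stable, and without noise*
$$\omega\to0,\qquad u_i\to-\bar d_i\,\frac{\sum_jP_j}{\sum_j\bar d_j}.$$
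*With noise, $\Sigma\preceq(T+\Gamma\bar T)\,\mathcal L_B^+$, where*
$$\Gamma=\begin{cases}h/(2\gamma)&\text{under Assumption 1},\\ K\sqrt{h/q}&\text{under Assumption 2},\end{cases}$$
*and $K$ is an absolute constant.*

*Proof.* (Part 1: Stability.) For $P=0$ and no noise, the energy
$$\tfrac12\big(\theta^\top\mathcal L_B\theta+\omega^\top M\omega+q\,\Omega^\top\bar D\Omega+h\,z^\top\mathcal L_Cz\big)$$
has derivative $-\omega^\top\bar D\omega-\Omega^\top\mathcal L_C\Omega$. If this vanishes identically, then $\omega=0$, $\Omega\in\mathrm{span}\{\mathbf 1\}$ and $\mathcal L_B\theta=\bar D\Omega$. Summing the last equation gives $\Omega=0$, and then $\Pi\theta=\Pi z=0$. LaSalle's principle gives stability. For general $P$, the equilibrium has $\omega=0$, $\Pi z=0$ and $\Omega=-\mathbf 1\sum_jP_j/\sum_j\bar d_j$.

(Part 2: Reduction to integrator noise.) Use the state $(\Pi\theta,M\omega,q\bar D\Omega,\Pi z)$, with state matrix $A_c$ and noise matrix $B_c$. Let $S_c=T\,\mathrm{diag}(\mathcal L_B^+,M,0,0)$. The matrix $A_cS_c+S_cA_c^\top+B_cB_c^\top$ is supported on the two middle components. There it is the direct sum of the blocks
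$$\begin{bmatrix}\sigma_i^2+\kappa_i^2\varepsilon_i^2-2T\bar d_i&\bar d_i(\kappa_i\varepsilon_i^2-T)\\ \bar d_i(\kappa_i\varepsilon_i^2-T)&\bar d_i^2\varepsilon_i^2\end{bmatrix}\preceq\begin{bmatrix}0&0\\0&\bar T\bar d_i\end{bmatrix}. \tag{8}$$
The inequality holds because the off-diagonal entry is zero and the first entry is $\sigma_i^2-2d_iT-T^2/\varepsilon_i^2\le0$. Since $A_c$ is Hurwitz, it follows that
$$\Sigma\preceq T\mathcal L_B^++\bar T\,\Sigma'.$$
Here $\Sigma'$ is the phase covariance when the only input is white noise of intensity $\bar D$ added to $q\bar D\dot\Omega$. It remains to show that $\Sigma'\preceq\Gamma\mathcal L_B^+$.

Multiply $\theta$, $\Omega$ and $z$ by $\bar D^{1/2}$. The system defining $\Sigma'$ becomes
$$\bar D^{-1}M\ddot\theta+\dot\theta+L\theta=\Omega,\qquad q\dot\Omega=-\dot\theta-C(\Omega+z)+\eta,\qquad h\dot z=\Omega, \tag{9}$$
with unit noise $\eta$, $L=\bar D^{-1/2}\mathcal L_B\bar D^{-1/2}$ and $C=\bar D^{-1/2}\mathcal L_C\bar D^{-1/2}$. If $\phi\perp\mathbf 1$ and $f=\bar D^{-1/2}\phi$, then $f\in\mathrm{range}\,L$ and $f^\top L^+f=\phi^\top\mathcal L_B^+\phi$. We must therefore show that, in (9),
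$$\mathrm{Var}(f^\top\theta)\le\Gamma f^\top L^+f\qquad\text{for all }f\in\mathrm{range}\,L. \tag{10}$$

(Part 3: Assumption 1.) Diagonalize $L$, and let $\tau=m/\bar d$. For an eigenvalue $\lambda>0$, the transfer function from $\eta$ to $\theta$ is $s/a(s)$, where
$$a(s)=\sum_{j=0}^4a_js^j=(\tau s^2+s+\lambda)(qs^2+\gamma\lambda s+\gamma\lambda/h)+s^2 .$$
For a Hurwitz quartic, $\|s/a(s)\|_2^2=a_3/(2\Delta)$, where $\Delta=a_1a_2a_3-a_0a_3^2-a_4a_1^2$ is the Hurwitz determinant [12]. The product of the two quadratics is itself Hurwitz, so its determinant is positive. Adding $s^2$ raises the determinant by $a_1a_3$. Thus $\Delta>a_1a_3$, and the modal variance is at most
$$\frac1{2a_1}=\frac1{2(\gamma\lambda/h+\gamma\lambda^2)}\le\frac h{2\gamma\lambda}. \tag{11}$$

(Part 4: Assumption 2.) The matrices need no longer commute. Measure time in units of $h$, and put
$$x=h\Omega,\quad r=q/h,\quad \mathsf M=\bar D^{-1}M/h,\quad \mathsf L=hL,\quad \mathsf C=C/r .$$
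Then $r\ge1$, $\mathsf M\preceq I$ and $\mathsf L\preceq\mathsf C$. System (9) becomes
$$(\mathsf Ms^2+sI+\mathsf L)\theta=x,\qquad r(sI+\mathsf C+\mathsf C/s)x=-s\theta+\sqrt h\,\eta, \tag{12}$$
where $\eta$ is unit noise in the new time. In the notation of Lemma A.1, $\theta=\sqrt h\,GF\eta$, and $G$ and $F$ are symmetric. The lemma gives $\mathrm{Var}(f^\top\theta)\le hKr^{-1/2}f^\top\mathsf L^+f$, which is (10). ∎

**Corollary 3.3 (Matching the centralized optimum).** *Suppose in addition that $T_i=T$ for all $i$. For any $\delta>0$, choose the gains in Assumption 1 or 2 so that $\Gamma\le\delta T/\bar T$. Then, on every network and for every $Q$,*
$$J_Q\le(1+\delta)\inf_{\text{admissible}}J_Q .$$
*The choice of $q$, $h$ and $\gamma$ depends on neither the size nor the topology of the network.*

In the model of [1], where $\mathcal L_G=\alpha\mathcal L_B$, the losses under (5) satisfy
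$$\sqrt{1+\varepsilon^2}-\varepsilon\ \le\ \frac{k\,J_{\mathcal L_G}}{\alpha\varepsilon(n-1)}\ \le\ \Big(1+\frac h{2\gamma}\Big)\sqrt{1+\varepsilon^2}-\varepsilon .$$
The left-hand bound applies to every admissible controller. Take $k=5$, $\alpha=1$ and $\varepsilon=0.5$, as in the ring example of [1], and let $h=\gamma/10$. Then $J_{\mathcal L_G}/(n-1)$ lies between $0.0618$ and $0.0674$ on every graph. It equals $0.1$ for CAPI, and is unbounded on rings for DAPI.

Equation (11) shows the mechanism. Without $z$, only the term $\gamma\lambda^2$ remains in the denominator, which is the singularity found in [1]. The second integrator adds a term of first order in $\lambda$.

*Remark 1.* The proportional gain $\kappa_i$ accounts for the improvement over CAPI, and could be added to CAPI as well. Scalability does not depend on it. If $\kappa_i=0$, then (8) holds for every $T>T_0:=\max_i\sigma_i^2/(2d_i)$, with $\bar T=\max_id_i\varepsilon_i^2+T^2/(2(T-T_0))$. The rest of the proof is unchanged. The controller is then strictly proper and uses no knowledge of the noise levels.

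## IV. Scalability in the Nonlinear Network

### A. An exact stationary law

We now use the nonlinear model and controller (6). Fix a common $T>0$, and let each node choose gains with $\rho_i>0$ that satisfy
$$2T\bar d_i=\sigma_i^2+\kappa_i^2\varepsilon_i^2,\qquad 2T\beta_i=\beta_i^2\varepsilon_i^2+\varepsilon_i'^2,\qquad \rho_i=\bar d_i+\beta_i\Big(1-\frac{\kappa_i\varepsilon_i^2}T\Big), \tag{13}$$
where again $\bar d_i=d_i+\kappa_i$. The two quadratic equations are solvable at all nodes exactly when
$$T\ge\max_i\max\{T_i,\ \varepsilon_i\varepsilon_i'\}.$$
Taking the smaller root $\kappa_i\le T/\varepsilon_i^2$ then gives $\rho_i\ge\bar d_i>0$. This tuning involves no line parameters and no information about either graph.

Let $\Omega^\star=-\sum_jP_j/\sum_j\rho_j$, and define the nominal exports $p_i^\star=P_i+\rho_i\Omega^\star$.

**Theorem 4.1 (Exact phase distribution).** *Consider (1), (6) and (13), with arbitrary units, arbitrary $q_i>0$, and arbitrary connected $\mathcal G^P$ and $\mathcal G^C$.*

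*(a) Suppose that $p(\theta^\star)=p^\star$ with $|\theta^\star_e|<\pi/2$ on all lines. Without noise, the operating point $\theta=\theta^\star$, $\omega=0$, $u_i=\rho_i\Omega^\star$ is locally asymptotically stable.*

*(b) If $p^\star=0$, then from every initial state the law of $\theta$ modulo $2\pi$ converges to the Gibbs law, with density proportional to $e^{-U(\theta)/T}$.*

*(c) In the linear model, $\Sigma=T\mathcal L_B^+$.*

*Proof.* Introduce
$$x=\Omega-\Omega^\star\mathbf 1,\quad w=\omega-x,\quad \zeta=\Pi z+\mathcal L_C^+p^\star,\quad W(\theta)=U(\theta)-p^{\star\top}\theta .$$
The last term of $u_i$ in (6) equals $m_i\dot x_i$. The closed loop therefore consists of $\dot\theta=w+x$, $\dot\zeta=\Pi x$ and
$$\begin{bmatrix}m_i\dot w_i\\q_i\dot x_i\end{bmatrix}=-\begin{bmatrix}\partial_iW\\\partial_iW+(\mathcal L_C\zeta)_i\end{bmatrix}-R_i\begin{bmatrix}w_i\\x_i\end{bmatrix}+\begin{bmatrix}\sigma_i\xi_i-\kappa_i\varepsilon_i\eta_i\\-\beta_i\varepsilon_i\eta_i-\varepsilon_i'\eta_i'\end{bmatrix}. \tag{14}$$
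The friction matrix and the noise intensity in (14) are
$$R_i=\begin{bmatrix}\bar d_i&\bar d_i-\rho_i\\\beta_i&\beta_i\end{bmatrix},\qquad N_i=\begin{bmatrix}\sigma_i^2+\kappa_i^2\varepsilon_i^2&\kappa_i\beta_i\varepsilon_i^2\\\kappa_i\beta_i\varepsilon_i^2&\beta_i^2\varepsilon_i^2+\varepsilon_i'^2\end{bmatrix}\succ0 .$$
The three equations (13) say precisely that
$$T(R_i+R_i^\top)=N_i. \tag{15}$$
Define
$$H=W(\theta)+\tfrac12\zeta^\top\mathcal L_C\zeta+\tfrac12\sum_i(m_iw_i^2+q_ix_i^2).$$
Without friction and noise, the vector field is divergence free and conserves $H$.

(a) The function $H$ has a strict local minimum at the operating point. By (15), its derivative without noise is a negative definite form in $(w,x)$. If $w=x=0$ identically, then (14) gives $\nabla W=0$ and $\zeta=0$. Since $W$ is strictly convex near $\theta^\star$ modulo $\mathbf 1$, LaSalle's principle applies.

(b) The friction and noise terms alone define an Ornstein–Uhlenbeck process at each node. By (15), it preserves the centered Gaussian law with covariance $T\,\mathrm{diag}(m_i,q_i)^{-1}$. Thus both parts of the Fokker–Planck operator annihilate $e^{-H/T}$. The drift is globally Lipschitz, so this density is invariant. For $p^\star=0$, it is normalizable on $(\mathbb R/2\pi\mathbb Z)^n\times\mathbf 1^\perp\times\mathbb R^{2n}$.

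If the bounded force $\nabla W$ is deleted, the system is linear. It is also controllable from the noise, since $N_i\succ0$ and the map $(w,x)\mapsto(w+x,\Pi x)$ is onto. By Girsanov's theorem, all transition laws of (14) are therefore equivalent to Lebesgue measure. Doob's theorem [13, Thm. 4.2.1] states that a stochastically continuous Markov process with mutually equivalent transition laws converges from every initial state to its invariant probability, if it has one. This proves (b).

(c) In the linear model, the argument for (a) gives stability, and the invariant density $e^{-H/T}$ is Gaussian. ∎

Suppose that the units have a common noise temperature and that $\varepsilon_i\varepsilon_i'\le T_i$. Then (6), with $T=T_i$, reaches the benchmark of Proposition 3.1 exactly, over any connected communication graph and with arbitrarily weak gains $c_{ij}$. We do not claim optimality among controllers that have both sensors.

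*Remark 2.* Any positive sharing ratios can be prescribed, at a possibly higher $T$. Scale them so that $\rho_i>d_i$, and take $\kappa_i=0$ and $\beta_i=\rho_i-d_i$. Choose $T$ so large that the left sides of the first two equations in (13) exceed the right sides. Equality is then restored by adding locally generated noise to $u_i$ and $\hat p_i$.

### B. Time to loss of synchrony

Fix $0<a\le\vartheta<\pi/2$, and define the secure region $\mathcal K=\{\theta:|\theta_e|\le\vartheta\text{ for all }e\}$.

**Theorem 4.2 (Lifetime under tie-line control).** *In the setting of Theorem 4.1(a), let $|\theta_e^\star|\le\vartheta-a$ on all lines. Suppose that either $\theta^\star=0$ or $\mathcal G^P$ is a tree. Draw the initial value of $(\Pi\theta,\zeta,w,x)$ from the density proportional to $e^{-H/T}$ restricted to $\mathcal K$. Then*
$$\Pr\{\theta\text{ leaves }\mathcal K\text{ by time }t\}\le\frac{4t}a\sum_ev_e\exp\Big(-\frac{3a^2b_e\cos\vartheta}{8T}\Big),$$
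*where $v_e^2=T(m_i^{-1}+q_i^{-1}+m_j^{-1}+q_j^{-1})$ for $e=(i,j)$.*

*Proof.* (Part 1: Boundary density.) Let $\varphi_e$ be the initial density of $\theta_e$, with its values at $\pm\vartheta$ understood as one-sided limits. Put $k_e=b_e\cos\vartheta/T$. The function $W/T-k_e(\theta_e-\theta_e^\star)^2/2$ is convex on $\mathcal K$. Marginals of log-concave functions are log-concave [14], so
$$\log\varphi_e(y)+k_e(y-\theta_e^\star)^2/2$$
is concave in $y$.

This function is maximal at $\theta_e^\star$. If $\theta^\star=0$, that follows because it is even. On a tree, the line angles are independent and $\varphi_e(y)\propto\exp(b_e(\cos y+y\sin\theta_e^\star)/T)$, so its derivative vanishes at $\theta_e^\star$. Hence $\varphi_e(y)\ge\varphi_e(\vartheta)e^{3k_ea^2/8}$ on $[\theta_e^\star,\theta_e^\star+a/2]$. Integrating, and arguing likewise on the other side, gives
$$\varphi_e(\pm\vartheta)\le(2/a)\,e^{-3k_ea^2/8}. \tag{16}$$

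(Part 2: Boundary flux.) Modify $W$ outside $\mathcal K$ so that $\nabla W$ is bounded and Lipschitz and $e^{-W/T}$ is integrable on $\mathbf 1^\perp$. This does not change the exit time. The modified system has an invariant probability, and our initial law is that probability conditioned on $\mathcal K$.

Divide $[0,t]$ into steps of length $\Delta$. By stationarity and a union bound over the steps, the probability of being outside $\mathcal K$ at some grid point is at most $(t/\Delta)\Pr\{\theta(\Delta)\notin\mathcal K\}$. Since paths are continuous, the upper limit of this quantity as $\Delta\to0$ bounds the exit probability.

In (14), $\theta$ affects the other variables only through the bounded force $\nabla W$. Let $\tilde\omega$ be the frequency obtained by deleting this force. It is independent of $\theta(0)$. For $\Delta\le1$ and some constant $C_0$,
$$|\theta_e(\Delta)-\theta_e(0)|\le\Delta\Big(\sup_{s\le\Delta}|\tilde\omega_i(s)-\tilde\omega_j(s)|+C_0\Delta\Big).$$
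As $\varphi_e$ is bounded, dominated convergence gives
$$\limsup_{\Delta\to0}\frac{\Pr\{|\theta_e(\Delta)|>\vartheta\}}\Delta\le\big(\varphi_e(\vartheta)+\varphi_e(-\vartheta)\big)\,\mathbb E|\omega_i(0)-\omega_j(0)| .$$
The last factor is at most $v_e$. Summing over the lines and using (16) completes the proof. ∎

In [1], the divergence of the linearized losses was interpreted as a limit on the feasible network size. The next result proves such a limit for the nonlinear dynamics. Angles are regarded as real numbers.

**Theorem 4.3 (Lifetime under DAPI control).** *Consider (1) and (4) with identical units on a path or ring, with uniform susceptance $b$ and $\mathcal L_C=\gamma\mathcal L_B$. There is a constant $K'$, depending only on $m,d,q,b,\gamma$, such that the following holds. For every integer $\ell\ge K'\max\{1,\varepsilon^{-2}\}$, all $\sigma$ and $P$, and every initial state,*
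$$\Pr\{|\theta_{i+1}-\theta_i|\le\pi\text{ on }[0,t]\text{ for all }i<n\}\le2^{-\lfloor n/\ell\rfloor\lfloor t/\ell^4\rfloor}.$$

*Proof.* Let $\mathcal A=q\partial_t+\mathcal L_C$. Eliminating $\Omega$ gives, in the sense of distributions,
$$\dot\theta+\mathcal A\big(m\ddot\theta+d\dot\theta+p(\theta)\big)=-\varepsilon\eta+\mathcal A(P+\sigma\xi). \tag{17}$$
Fix a smooth $\chi\not\equiv0$ supported in $[\frac14,\frac34]$, and let $\Psi_i(s)=\chi(i/\ell)\chi(s/\ell^4)$. We test (17) against $\psi_i=\Psi_{i+1}-\Psi_i$. For $\ell\ge16$, only nodes in $\{1,\dots,\ell\}$ and times in $(0,\ell^4)$ are involved. This block has volume $\ell^5$.

Suppose that the line angles are at most $\pi$ in absolute value throughout the block. There are three kinds of terms on the left of (17).

- Each term linear in $\theta$ contains a time derivative. Moving it onto $\Psi$ gives a factor $O(\ell^{-4})$. Moving the difference in $\psi$ onto $\theta$ gives a bounded line angle.
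- The term $q\dot p$ also gains a factor $O(\ell^{-4})$, and $p$ is bounded.
- The term $\mathcal L_Cp$ is a third difference of the line flows, which are bounded by $b$. Summation by parts pairs them with a fourth difference of $\Psi$, which is $O(\ell^{-4})$.

The tested left side is therefore at most $C_1\ell$ in absolute value.

The tested right side is Gaussian. Since $\eta$ and $\xi$ are independent, its variance is at least $\varepsilon^2\sum_i\int\psi_i^2\,ds\ge C_2\varepsilon^2\ell^3$ for large $\ell$. It lies in $[-C_1\ell,C_1\ell]$ with probability at most $C_1/\sqrt{C_2\varepsilon^2\ell}$, which is at most $\frac12$ for a suitable $K'$.

Finally, translate the test function to $\lfloor n/\ell\rfloor\lfloor t/\ell^4\rfloor$ disjoint blocks. The resulting Gaussian variables are independent, and the event in the theorem forces all of them into this interval. ∎

To compare the controllers, take a uniform ring with $P=0$ and multiply all noise amplitudes by a small factor $\epsilon$. The gains in (13) remain valid, with $T$ multiplied by $\epsilon^2$. By Theorem 4.2, the exit probability under tie-line control is at most $Cnt\,e^{-c/\epsilon^2}$. By Theorem 4.3, any fixed DAPI tuning drives a line angle beyond $\pi$ in expected time $O(\epsilon^{-8})$, as soon as $n$ exceeds a constant times $\epsilon^{-2}$.

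## V. Conclusions

Measurement noise does not force secondary frequency control to be centralized. In the model of [1], a nearest-neighbor controller with two states per node and size-independent gains approaches the centralized optimum on every network. With a measurement of net export, a local tuning rule also gives the exact nonlinear phase law at zero nominal flows, whatever the connected communication graph.

Our metric, like that of [1], does not charge for control effort, and we have not bounded the time needed to reach power sharing. For unequal noise temperatures, our upper and lower bounds still differ by a factor $\max_iT_i/\min_iT_i$ as $\Gamma\to0$. Open problems include noisy communication, Theorem 4.2 for loaded meshed networks, and a nonlinear guarantee from frequency measurements alone.

## Appendix

### A. A dimension-free estimate

**Lemma A.1.** *Let $\mathsf M,\mathsf L,\mathsf C$ be real symmetric matrices with $0\prec\mathsf M\preceq I$ and $0\preceq\mathsf L\preceq\mathsf C$, and let $r\ge1$. For $s=\mathbf j\nu$ with $\nu>0$, define*
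$$Z=\mathsf Ms+I+\mathsf L/s,\qquad G=(sZ)^{-1},\qquad F=\big(r(sI+\mathsf C+\mathsf C/s)+Z^{-1}\big)^{-1}.$$
*There is an absolute constant $K$ such that, for all real $f\in\mathrm{range}\,\mathsf L$,*
$$\frac1\pi\int_0^\infty|FGf|^2\,d\nu\le\frac K{\sqrt r}\,f^\top\mathsf L^+f .$$

*Proof.* The inverses exist because $Z$ and $F^{-1}$ have positive definite Hermitian parts. Put
$$g=Gf,\quad x=Fg,\quad v=Z^{-1}x,\quad c=x^*\mathsf Cx,\quad a=|x^*g|^{1/2}.$$
The computation (7), with unit damping and unit noise, gives
$$\frac1\pi\int_0^\infty|g|^2\,d\nu=\tfrac12f^\top\mathsf L^+f. \tag{18}$$
We also have the identities
$$v^*x=|v|^2+\mathbf j\big(\nu\,v^*\mathsf Mv-v^*\mathsf Lv/\nu\big),\qquad x^*g=rc+\mathbf jr\big(\nu|x|^2-c/\nu\big)+x^*v .$$
The real and imaginary parts of the second give
$$rc+|v|^2\le a^2,\qquad r\,\big|\nu|x|^2-c/\nu\big|\le a^2+a|x|. \tag{19}$$
The first gives $|v|\le|x|$ and $v^*\mathsf Lv/\nu\le\nu|v|^2+|v||x|\le(1+\nu)a|x|$. Using $\mathsf L\preceq\mathsf C$, we obtain
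$$|x|^2=x^*Zv\le(1+\nu)|x||v|+\frac{x^*\mathsf Lx+v^*\mathsf Lv}{2\nu}\le\tfrac32(1+\nu)a|x|+\frac c{2\nu}. \tag{20}$$

(Part 1: $\nu\ge1$.) By (19), $r\nu|x|^2\le2a^2+a|x|$. Hence $|x|\le2a$, and then $r|x|^2\le4a^2\le4|x||g|$. In particular,
$$|x|^2\le16|g|^2/r. \tag{21}$$

(Part 2: $\nu\le1$.) By (19), $c/\nu\le|x|^2+a^2+a|x|$. Inserting this in (20) gives $|x|^2\le7a|x|+a^2$, so $|x|\le8a$. Now (19) yields $r\,\big|\nu^2|x|^2-c\big|\le9\nu a^2$. With $\mu=\nu^2+\nu/r$, it follows that
$$(1+r\nu^2)|x|^2\le74a^2,\qquad c\le64\mu a^2,\qquad x^*(I+\mathsf L/\mu)x\le128a^2. \tag{22}$$

Let $G_0=(sI+\mathsf L)^{-1}$ and $y=(I+\mathsf L/\mu)^{-1/2}G_0f$. We have $g=G_0f-s^2G_0\mathsf Mg$, and the last term has norm at most $\nu|g|$. Therefore
$$a^2=|x^*g|\le\sqrt{128}\,a|y|+8a\nu|g|,$$
so $a^2\le192(|y|^2+\nu^2|g|^2)$. By (22),
$$|x|^2\le74\cdot192\,\Big(\frac{|y|^2}{1+r\nu^2}+\frac{|g|^2}r\Big). \tag{23}$$

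(Part 3: Integration.) The vector $y$ involves only the matrix $\mathsf L$, which we may diagonalize. For an eigenvalue $\lambda>0$,
$$\frac\mu{\mu+\lambda}\le\frac{\nu^2}\lambda+\frac\nu{\nu+r\lambda}\le\frac{\nu^2}\lambda+\frac12\sqrt{\frac\nu{r\lambda}} .$$
Since $\int_0^\infty\sqrt t\,(1+t^2)^{-1}dt=\pi/\sqrt2$, this gives
$$\frac1\pi\int_0^\infty\frac{\mu\,d\nu}{(\mu+\lambda)(\nu^2+\lambda^2)(1+r\nu^2)}\le\frac1{2\lambda\sqrt r}+\frac1{2\sqrt2\,\lambda\sqrt r}\le\frac1{\lambda\sqrt r}.$$
Summing over the eigenvectors,
$$\frac1\pi\int_0^1\frac{|y|^2}{1+r\nu^2}\,d\nu\le\frac{f^\top\mathsf L^+f}{\sqrt r}.$$
Together with (18), (21) and (23), this proves the lemma with $K=\frac32\cdot74\cdot192$. We have not tried to optimize this constant. ∎

## References

[1] H. Flamme, E. Tegling and H. Sandberg, "Performance limitations of distributed integral control in power networks under noisy measurements," arXiv:1709.08893.

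[2] E. Tegling and H. Sandberg, "Noise-induced limitations to the scalability of distributed integral control," arXiv:1802.03187.

[3] E. Tegling, P. Mitra, H. Sandberg and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880.

[4] J. W. Simpson-Porco, F. Dörfler and F. Bullo, "Synchronization and power sharing for droop-controlled inverters in islanded microgrids," *Automatica*, vol. 49, 2013.

[5] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis and F. Dörfler, "Robust decentralized secondary frequency control in power systems: Merits and trade-offs," arXiv:1711.07332.

[6] R. A. Freeman, P. Yang and K. M. Lynch, "Stability and convergence properties of dynamic average consensus estimators," in *Proc. IEEE Conf. on Decision and Control*, 2006.

[7] E. Mallada, C. Zhao and S. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Autom. Control*, vol. 62, 2017.

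[8] X. Chen, C. Zhao and N. Li, "Distributed automatic load-frequency control with optimality in power systems," arXiv:1811.00892.

[9] J. M. Horowitz and H. Sandberg, "Second-law-like inequalities with information and their interpretations," arXiv:1409.5351.

[10] R. Pates, "Passive and reciprocal networks: From simple models to simple optimal controllers," arXiv:2201.12228.

[11] B. Bamieh and D. F. Gayme, "The price of synchrony: Resistive losses due to phase synchronization in power networks," arXiv:1209.6579.

[12] G. C. Newton, L. A. Gould and J. F. Kaiser, *Analytical Design of Linear Feedback Controls*. Wiley, 1957.

[13] G. Da Prato and J. Zabczyk, *Ergodicity for Infinite Dimensional Systems*. Cambridge University Press, 1996.

[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.
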